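\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem*{assA}{Assumption A}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\def\cL{\mathcal L}
\def\co{\operatorname{co}}
\def\dist{\operatorname{dist}}

\title{Higher-order differentiability and Morse--Sard theorems for the maximal value function under MFCQ, with applications in nonconvex minimax programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function of a nonconvex maximization problem with $C^k$ data, $n$ parameters and $m$ variables. The solution sets are assumed nonempty and locally bounded, with the Mangasarian--Fromovitz constraint qualification (MFCQ) at every solution. Put $d=m-1$ if $m\ge2$ and the gradient of the objective in these variables vanishes at no solution, and $d=m$ otherwise. For $1\le s<k$, we prove that the value function has a Taylor expansion of order $s$, computable from any one solution, outside a set of Hausdorff dimension at most
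\[
n-1+\frac{sd}{k}+\frac{s-1}{k-1}.
\]
In particular, the expansion exists almost everywhere if $k\ge s(d+1)$. If $k\ge d$, the envelope formula holds for all solutions and multipliers almost everywhere along every absolutely continuous curve. If $d\ge2$ and $k\ge nd$, the stationary values of the associated minimax problem form a null set. For $d=m-1$, all three thresholds are optimal, the first for integers $s\ge2$. So is the dimension bound when $s>1$ and the bound is at most $n$.
\end{abstract}

\section{Introduction}

We consider the parametric program
\[
(P_x)\qquad \max_y\ f(x,y)\quad{\rm s.t.}\quad y\in\cF(x):=\{y\in\R^m: g(x,y)\le0\},
\]
where $x\in\R^n$, $f$ is real-valued and $g=(g_1,\dots,g_q)$. Let $V(x)$ be its optimal value and $\cS(x)$ its solution set. Write $\cL=f-\lambda^\top g$ for the Lagrangian and $\Sigma(x,y)$ for the set of Karush--Kuhn--Tucker (KKT) multipliers, and put
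\[
D(x):=\{\nabla_x\cL(x,y,\lambda): y\in\cS(x),\ \lambda\in\Sigma(x,y)\}.
\]
Under MFCQ and a compactness condition, $V$ is locally Lipschitz and its Clarke subdifferential satisfies $\partial^cV(x)\subseteq\co D(x)$ (Gauvin and Dubeau \cite{GD}). A local solution of the minimax problem $\min_x\max_{y\in\cF(x)}f(x,y)$ is therefore \emph{stationary} in the sense that
\begin{equation}\label{stat}
0\in\co D(x);
\end{equation}
see Ye and Zhu \cite{YZ}. Both statements involve the whole solution set. Guo, Ye and Zhang \cite{GYZ} asked when one solution is enough. They obtained such estimates when $\cS$ is inner semi-continuous, and for concave problems under further constraint qualifications.

This paper takes up their question for general nonconvex problems and for derivatives of all orders. Exceptional parameters are then unavoidable. We show that their size is governed by the number of derivatives of the data relative to the number of variables, and we find the exact relation. The following assumption is used throughout.

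\begin{assA}
The functions $f,g$ are $C^k$, $k\ge1$. On an open set $U\subseteq\R^n$, the map $\cS$ is nonempty-valued and locally bounded, and MFCQ holds for $(P_x)$ at every $y\in\cS(x)$. The integer $d\ge1$ equals $m$, or it equals $m-1$ and $\nabla_yf(x,y)\neq0$ whenever $x\in U$, $y\in\cS(x)$.
\end{assA}

We require no concavity, uniqueness, linear independence of gradients or second-order condition. Some constraint qualification is necessary. Every closed set is the zero set of a nonnegative $C^\infty$ function, so without one, $V$ can be any continuous function. Put
\[
\alpha(s):=\frac{sd}{k}+\frac{s-1}{k-1}\qquad(1\le s<k).
\]
Under Assumption A we obtain the following results.
\begin{itemize}
\item[(i)] Outside a set of dimension at most $n-1+\alpha(s)$, the function $V$ has a Taylor expansion of order $s$, determined by the derivatives of $f,g$ at an arbitrary single solution (Theorem \ref{main}). This holds almost everywhere if $k\ge s(d+1)$.
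\item[(ii)] If $k\ge d$, every solution and every multiplier give the correct derivative of $V$ at almost every time along every absolutely continuous curve (Theorem \ref{env}).
\item[(iii)] If $d\ge2$ and $k\ge nd$, the values of $V$ at the points satisfying \eqref{stat} form a null set (Theorem \ref{sard}). Consequently, for the gradient method that uses one arbitrary KKT pair at a solution per step, bounded runs with vanishing nonsummable steps have only stationary limit points (Theorem \ref{alg}).
\item[(iv)] For $d=m-1$, none of the thresholds $s(d+1)$ (for integers $s\ge2$), $d$ and $nd$ can be lowered. Neither can the dimension bound when $s>1$ and $\alpha(s)\le1$ (Theorems \ref{sharp1} and \ref{sharp2}).
\end{itemize}
The class $d=m-1$ contains every problem with a nonzero linear objective and $m\ge2$, and hence every problem after one variable is added. We do not claim optimality for $d=m$.

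Earlier work on higher derivatives follows three lines. The first assumes regularity and second-order conditions at the solutions (Fiacco \cite{Fi}, Bonnans and Shapiro \cite{BS}). The second uses Sard's theorem to obtain such conditions for almost every perturbation (Spingarn and Rockafellar \cite{SR}, Jiang et al.\ \cite{JHHZ}). It needs a rich family of perturbations, whereas $(P_x)$ may be degenerate for every $x$. The third uses the theorems of Rademacher and Alexandrov \cite{Al}. These give order one, and order two when the feasible set is fixed.

Envelope formulas along curves are known for fixed feasible sets and for concave problems (Milgrom and Segal \cite{MS}), and for definable data (Bolte, Pauwels and Traor\'e \cite{BPT}). For maxima over a fixed compact $m$-manifold, Barbet et al.\ \cite{BDDR} proved that the Clarke critical values are null when $k\ge nm+n+m$. Result (iii) needs fewer derivatives and allows coupled constraints.

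The idea of approximating a maximum function by piecewise semialgebraic functions is due to Yomdin \cite{Y05,YC}. Using the same scale in $x$ and $y$ does not give the exponent $\alpha(s)$. Our main tool is Lemma \ref{envelope}, which permits a much coarser scale in $x$. It is a counterpart of the near-linear Davenport--Schinzel bound for upper envelopes (Sharir and Agarwal \cite{SA}) that survives Lipschitz perturbations, although the perturbed functions may cross infinitely often.

Section \ref{s2} collects preliminaries. Section \ref{s3} proves (i), and Section \ref{s4} proves (ii) and (iii). Section \ref{s5} contains the examples, and Section \ref{s6} concludes.

\section{Preliminaries and preliminary results}\label{s2}

\subsection{Basic notation}

We write $\dim$ for Hausdorff dimension and $C$ for constants that may change from line to line. We say that $V$ has an \emph{expansion of order $s$} at $x$ if
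\[
V(x+h)=T(h)+o(\|h\|^s)
\]
for a polynomial $T$ of degree at most $s$. MFCQ at $y\in\cF(x)$ means that some vector $e$ satisfies $\nabla_yg_l(x,y)^\top e>0$ for all active $l$.

Cubes are closed and axis-parallel, and $|B|$ is the side of a cube $B$. Given an integer $\ell\ge2$, the \emph{children} of $B\subset\R^n$ are the $\ell^n$ cubes of side $|B|/\ell$ that tile it. Repeating this $j$ times gives the cubes of \emph{generation} $j$.

If $\phi$ is $C^L$ on $B$, its tensor-product Lagrange interpolant $I\phi$ on a regular grid with $L$ nodes per axis satisfies
\begin{equation}\label{interp}
\sup_B|\phi-I\phi|\le C|B|^L\max_i\sup_B|\partial_i^L\phi|.
\end{equation}
This follows from the one-dimensional estimate, applied to one variable at a time.

\subsection{Semialgebraic geometry}

A set or function has \emph{bounded complexity} if it belongs to a fixed semialgebraic family. The coefficients of the defining polynomials are unrestricted. Quantifier elimination, semialgebraic choice and $C^L$ cell decomposition hold uniformly in families (van den Dries \cite{vdD}). We also use two facts from Yomdin \cite{Y83} and Yomdin and Comte \cite{YC}.
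\begin{itemize}
\item[(F1)] A nowhere dense semialgebraic subset of $\R^n$ of bounded complexity meets at most $C\ell^{n-1}$ children of any cube, with $C$ independent of $\ell$.
\item[(F2)] Let $\pi$ be a polynomial of degree at most $k$ on a cube $Q\subset\R^d$, and let $\gamma>0$. The values of $\pi$ on $\{z\in Q:\|\nabla\pi(z)\|\le\gamma\}$ are covered by $C(k,d)$ intervals of length $\gamma|Q|$.
\end{itemize}
The next lemma is a form of a standard estimate of Gromov \cite{Gr}.

\begin{lema}\label{gromov}
Let $\phi$ be a bounded semialgebraic function of bounded complexity on a cube $B$, and let $L\ge1$. On all but $C\ell^{n-1}$ children $B'$, the function $\phi$ is $C^L$ and
\[
|\partial_i^j\phi|\le C|B'|^{-j}\sup_B|\phi|\qquad(1\le i\le n,\ 1\le j\le L).
\]
The constant $C$ is independent of $\ell$ and $B$.
\end{lema}
\begin{proof}
There is a closed nowhere dense set $\Gamma$ of bounded complexity, containing the boundary of $B$, with the following property. On each component of $B\setminus\Gamma$, the function $\phi$ is $C^{L+1}$ and each $\partial_i^j\phi$, $j\le L+1$, has constant sign. Discard the children that meet $\Gamma$, together with their neighbors. By (F1) there are at most $C\ell^{n-1}$ of them.

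If a function $\chi$ has monotone derivative on $[t-\tau,t+\tau]$, then $|\chi'(t)|\le2\sup|\chi|/\tau$. On a remaining child, apply this $j$ times in direction $i$ with $\tau=|B'|/L$.
\end{proof}

\subsection{A normal form}

\begin{lema}\label{normal}
Let Assumption A hold and $\bar x\in U$. There are finitely many cubes $Z_\nu\subset\R^d$ and finitely many $C^k$ functions $\psi_{\nu l}$ such that, for $x$ near $\bar x$,
\begin{equation}\label{nf}
V(x)=\max_\nu\max_{z\in Z_\nu}\min_l\psi_{\nu l}(x,z).
\end{equation}
Moreover, there are Lipschitz maps $y_\nu(x,z)\in\cF(x)$ with $f(x,y_\nu(x,z))\ge\min_l\psi_{\nu l}(x,z)$, and each $y\in\cS(x)$ equals $y_\nu(x,z)$ for a pair $(\nu,z)$ attaining the maximum.
\end{lema}
\begin{proof}
If $d=m$, we pass to the program $\max\{\tau:\tau\le f(x,y),\ g(x,y)\le0\}$, which has $m+1$ variables and satisfies Assumption A with the same $d$. So suppose $d=m-1$.

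Let $\bar y\in\cS(\bar x)$ and let $e$ be an MFCQ direction. Since $\nabla_yf\neq0$, the KKT condition shows that some constraint is active and that $\nabla_yf^\top e>0$. Use linear coordinates $y=(z,\tau)$ with $\tau$ along $e$. By the implicit function theorem, there is a box $Z\times[\tau_-,\tau_+]$ around $\bar y$ on which the following holds for $x$ near $\bar x$. The function $f$ increases strictly in $\tau$, the inactive constraints stay inactive, and each active constraint reads $\tau\le\tau_l(x,z)$ with $\tau_l\in(\tau_-,\tau_+)$ of class $C^k$.

For given $z$, the best feasible point of the box is $(z,\min_l\tau_l(x,z))$. Its value is $\min_lf(x,z,\tau_l(x,z))$. In particular $V$ is lower semi-continuous, so $\cS$ has closed graph over $U$. Finitely many open boxes cover the compact set $\cS(\bar x)$. By local boundedness they cover $\cS(x)$ for $x$ near $\bar x$, and the lemma follows.
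\end{proof}

Thus $V$ is locally Lipschitz. MFCQ makes the multipliers locally bounded, so $D$ is nonempty-valued and locally bounded, with closed graph over $U$. We also recall from \cite{GD} that, for every $y\in\cS(x)$,
\begin{equation}\label{dini}
\liminf_{t\downarrow0}\frac{V(x+th)-V(x)}{t}\ge\min_{\lambda\in\Sigma(x,y)}\nabla_x\cL(x,y,\lambda)^\top h.
\end{equation}

\section{Higher-order expansions of the maximal value function}\label{s3}

We first study upper envelopes of finitely many perturbed semialgebraic functions, and then approximate $V$ by such envelopes.

\subsection{Upper envelopes under Lipschitz perturbations}

\begin{defi}
Let $\Psi:\R^p\to\R$ be Lipschitz and semialgebraic, and let $\eta>0$. A function $u$ on a cube $B\subset\R^n$ is of \emph{type $(\Psi,\eta)$} if $u=\Psi\circ(\pi+e)$, where $\pi$ is a polynomial map of degree at most $k$ and $e$ is $\eta$-Lipschitz on $B$.
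\end{defi}

\begin{lema}\label{step}
Given $\Psi$ and $L\ge1$, there is $C_0\ge1$ with the following property. For every $\ell\ge2$ and every $u$ of type $(\Psi,\eta)$ on a cube $B$, all but $C_0\ell^{n-1}$ children $B'$ satisfy both statements below.
\begin{itemize}
\item[\rm(i)] There is a $C^L$ function $\phi$ on $B'$ such that $u-\phi$ is $C_0\ell\eta$-Lipschitz and
\[
|\partial_i^L\phi|\le C_0|B'|^{-L}\big(\sup\nolimits_B|u|+\eta|B|\big)\qquad(1\le i\le n).
\]
\item[\rm(ii)] If $|u|\le\eta|B|$ at some point of $B'$, then $u$ is $C_0\ell\eta$-Lipschitz on $B'$.
\end{itemize}
\end{lema}
\begin{proof}
Moving a constant from $e$ to $\pi$, we may assume $\|e\|<\sigma:=\sqrt n\,\eta|B|$. Put
\[
\phi=\Psi\circ\pi,\qquad F(x,v)=\Psi(\pi(x)+v)-\phi(x)\quad(x\in B,\ \|v\|<\sigma).
\]
Then $F$ is Lipschitz, $|F|\le C\sigma$, and the Lipschitz constant of $F$ in $v$ is at most that of $\Psi$. Let $O$ be the open set of full measure on which $F$ is $C^1$, and let $O_x$ be its fiber over $x$. If $O_x\neq\emptyset$, choose $v(x)\in O_x$ semialgebraically so that
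\[
\|\nabla_xF(x,v(x))\|\ge\tfrac12\sup_{v\in O_x}\|\nabla_xF(x,v)\|.
\]
Otherwise put $v(x)=0$. Fix $C_1$, depending only on $n$ and $\Psi$, with $|u-\phi|+\eta|B|\le C_1\sigma$. Let $\chi$ be the indicator function of $\{|\phi|\le C_1\sigma\}$.

The functions $\phi$, $\chi$, $\chi\phi$, $F(\cdot,v(\cdot))$ and the components of $v(\cdot)$ have bounded complexity, since they depend only on the parameters $\pi,\sigma,B$. Apply Lemma \ref{gromov} to each of them. Let $B'$ be a child that is exceptional for none.

On $B'$, the derivatives of $v(\cdot)$ and $F(\cdot,v(\cdot))$ are at most $C\sigma/|B'|\le C\ell\eta$. By the chain rule and the choice of $v(x)$, we get $\|\nabla_xF\|\le C\ell\eta$ at all points of $O$ over $B'$. Hence $F(\cdot,v)$ is $C\ell\eta$-Lipschitz on $B'$ for almost every $v$, and by continuity for every $v$. It follows that $u-\phi=F(\cdot,e(\cdot))$ is $C\ell\eta$-Lipschitz. Together with the bound on $\partial_i^L\phi$ from Lemma \ref{gromov}, this proves (i).

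The function $\chi$ is continuous on $B'$, hence constant. Under the hypothesis of (ii) it equals $1$. Then $\phi=\chi\phi$ has gradient at most $C\ell\eta$ on $B'$, and (ii) follows.
\end{proof}

Applying Lemma \ref{step} to all differences of $N$ functions would cost a factor $N^2$. The next lemma costs only $N$.

\begin{lema}[Envelope lemma]\label{envelope}
Given a Lipschitz semialgebraic $\Phi$, $L\ge1$ and $\epsilon>0$, there are $\ell$ and $C$ with the following property. Let $u_1,\dots,u_N$ be of type $(\Phi,\eta)$ on a cube $B$. Let $W=\max_au_a$, $J\ge1$ and $\delta=\ell^{-J}|B|$. Call an index $a$ \emph{active} in a cube if $u_a\ge W-\eta\delta$ at some point of it. Then on all but $CN\ell^{J(n-1+\epsilon)}$ cubes of generation $J$:
\begin{itemize}
\item[\rm(i)] $W-u_a\le C\eta\delta$ throughout the cube, for every $a$ active in it;
\item[\rm(ii)] $|W-\phi|\le C\eta\delta$ for a $C^L$ function $\phi$ with
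$|\partial_i^L\phi|\le C\delta^{-L}(\max_a\sup_B|u_a|+\eta|B|)$ for all $i$.
\end{itemize}
\end{lema}
\begin{proof}
Let $C_0$ be the constant of Lemma \ref{step} for $\Psi(c,c',t)=\Phi(c)-\Phi(c')+t$. Choose $\ell\ge2$ with $\ell^{\epsilon/2}\ge C_0$, and put
\[
A=C_0\ell^{n-1},\qquad\eta_1=2C_0\ell\eta,\qquad\eta_2=3C_0\ell\eta_1.
\]
It suffices to discard $CNJ^2A^J$ cubes. We use the following consequence of the intermediate value theorem. If two continuous functions lie below $W$, and each comes within $\eta\delta$ of $W$ somewhere in a cube, then they are within $\eta\delta$ of each other somewhere in that cube.

\emph{Step 1: grouping the indices.} Let $B'$ be a cube of generation less than $J$. The \emph{pattern} of $a$ in $B'$ is the set of children in which $a$ is active. For each pattern that occurs, select one index having it. Let $b(a,B')$ be the index selected for the pattern of $a$.

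The difference $u_a-u_{b(a,B')}$ is of type $(\Psi,2\eta)$. In every child of the pattern, its absolute value is at most $\eta\delta$ somewhere. By Lemma \ref{step}(ii), it is $\eta_1$-Lipschitz on all but $A$ of these children.

Declare every index \emph{free} in $B$. Suppose that $a$ is free in $B'$ and active in a child $B''$. If $u_a-u_{b(a,B')}$ is $\eta_1$-Lipschitz on $B''$, we say that $a$ \emph{joins} $b(a,B')$ in $B''$. Otherwise $a$ is free in $B''$. Each index is free in at most $A^j$ cubes of generation $j$. We discard the at most $NA^J$ cubes of generation $J$ in which some index is free.

The indices that join a given $b$ in $B''$ form a \emph{group}. We associate with it the function
\[
G=\max\{u_a: a\text{ joins }b\text{ in }B''\}.
\]
Then $G-u_b$ is $\eta_1$-Lipschitz on $B''$. At most $NA^{j-1}\ell^n$ groups are formed in generation $j$, and at most $2^{\ell^n}$ are formed in any one cube.

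\emph{Step 2: comparing the groups.} Let $G$ be formed in a cube $B''$ of generation $j$. Let $G'$ be formed in $B''$ or in an ancestor of it. Given $G$, there are at most $J2^{\ell^n}$ choices of $G'$. On $B''$, the difference $G-G'$ is of type $(\Psi,3\eta_1)$.

Call $B''$ or a descendant of it \emph{rough} if $|G-G'|\le\eta\delta$ somewhere in it and $G-G'$ is not $\eta_2$-Lipschitz on it. Within $B''$, the parent of a rough cube is rough. By Lemma \ref{step}(ii), each cube has at most $A$ rough children. Hence at most $A^{J-j}$ cubes of generation $J$ are rough. We discard these for all pairs $(G,G')$. Their total number is at most
\[
\sum_{j=1}^J NA^{j-1}\ell^n\cdot J2^{\ell^n}\cdot A^{J-j}\le CNJ^2A^J.
\]

Now let $a,a'$ be active in a remaining cube $B^*$. They are active in all its ancestors and are not free in $B^*$. So they belong to groups formed in $B^*$ or its ancestors, with functions $G,G'$. Since $u_a\le G\le W$ and $u_{a'}\le G'\le W$, we have $|G-G'|\le\eta\delta$ somewhere in $B^*$. As $B^*$ is not rough, $G-G'$ is $\eta_2$-Lipschitz on it. Therefore $u_a-u_{a'}$ is $(4\eta_1+\eta_2)$-Lipschitz on $B^*$, and $|u_a-u_{a'}|\le C\eta\delta$ there. Maximizing over $a'$ gives (i).

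\emph{Step 3: smooth approximation.} Each $u_a$ is of type $(\Psi,\eta)$. Apply Lemma \ref{step}(i) to $u_a$ on $B$, then on each exceptional child, and so on. At most $A^J$ cubes of generation $J$ are exceptional at every stage. We discard them for all $a$. On each other cube, after adding a constant to $\phi$, we have $|u_a-\phi|\le C\eta\delta$ and the stated bound on $\partial_i^L\phi$. Taking $a$ active and using (i) gives (ii).
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{main}
Let Assumption A hold and $1\le s<k$. There is a set $E\subset U$ with
\[
\dim E\le n-1+\frac{sd}{k}+\frac{s-1}{k-1}
\]
such that the following statements hold at every $x\in U\setminus E$.
\begin{itemize}
\item[\rm(a)] $V$ has an expansion of order $s$ at $x$.
\item[\rm(b)] Let $y\in\cS(x)$ be arbitrary, and let $\hat f,\hat g$ be the Taylor polynomials of degree $k$ of $f,g$ at $(x,y)$. Then
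\[
V(x+h)=\max\big\{\hat f(x+h,y'):\ \hat g(x+h,y')\le0,\ \|y'-y\|\le\|h\|^{s/k}\big\}+o(\|h\|^s).
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $E$ be the set where (a) or (b) fails. It suffices to work on a compact set $K$ such that Lemma \ref{normal} applies on a neighborhood of $K$. By repeating functions, we may assume that $l$ has the same range for all $\nu$. Fix $s_1\in(s,k)$ and $\epsilon>0$ such that $s_2:=s_1/(1+\epsilon)$ exceeds $s$ and is not an integer. Fix an integer $L\ge s_1/\epsilon$.

\emph{Step 1: approximation by a finite envelope.} Let $\delta=2^{-i}$ be small and $r=\delta^{s_1/k}$. Split the cubes $Z_\nu$ into a total of $N\le Cr^{-d}$ cubes $Q_a$ of side at most $r$. Let $V_a(x)$ be the maximum of $\min_l\psi_{\nu l}(x,\cdot)$ over $Q_a$, so that $V=\max_aV_a$.

Interpolate each $\psi_{\nu l}(x,\cdot)$ on $Q_a$ with $k$ nodes per axis, and let $c_a(x)$ be the vector of all values at the nodes. The maps $c_a$ are uniformly bounded in $C^k$. With $\Lambda_j$ the Lagrange basis on the unit cube, put
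\[
\Phi(c)=\max_{\zeta\in[0,1]^d}\min_l\sum_jc_{lj}\Lambda_j(\zeta),\qquad u_a=\Phi\circ c_a.
\]
The function $\Phi$ is Lipschitz, semialgebraic and independent of $\delta$. By \eqref{interp},
\begin{equation}\label{approx}
|V_a-u_a|\le C_1r^k=C_1\delta^{s_1}.
\end{equation}

\emph{Step 2: the exceptional set.} Take $\ell$ from Lemma \ref{envelope}. Let $J$ be the largest integer with
\[
\rho:=\ell^J\delta\le\delta^{(s_1-1)/(k-1)}.
\]
Since $1<s_1<k$, we have $J\to\infty$ and $\rho\to0$ as $\delta\to0$. On a cube of side $\rho$, the map $c_a$ differs from its Taylor polynomial of degree $k-1$ by a $C\rho^{k-1}$-Lipschitz map. So $u_a$ is of type $(\Phi,\eta)$ with $\eta=C_2\delta^{s_1-1}$, where we take $C_2\ge2C_1$.

For each $v\in\{0,\delta/2\}^n$, apply Lemma \ref{envelope} to the cubes of the grid $v+\rho\Z^n$ that meet $K$. The total number of discarded cubes of side $\delta$ is at most
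\[
C\rho^{-n}r^{-d}(\rho/\delta)^{n-1+\epsilon}\le C\delta^{-(n-1+\alpha(s_1)+\epsilon)}.
\]
Hence the points lying in a discarded cube for infinitely many $i$ form a set of dimension at most $n-1+\alpha(s_1)+\epsilon$. We show that (a) and (b) hold at every other $x\in K$. The theorem then follows by letting $\epsilon\downarrow0$ and $s_1\downarrow s$.

For one of the shifts $v$, the cube of side $\delta/2$ centered at $x$ lies in a grid cube $B^*$ of side $\delta$. For large $i$, this $B^*$ is not discarded.

\emph{Step 3: proof of (a).} On $B^*$ we have $|V-\phi|\le C\delta^{s_1}$, where the pure derivatives of $\phi$ of order $L$ are at most $C\delta^{-L}$. Interpolate $\phi$ on the cube of side $t_i=\delta^{1+\epsilon}$ centered at $x$. By \eqref{interp}, the error is at most $C\delta^{\epsilon L}\le C\delta^{s_1}$. This gives polynomials $T_i$ of degree at most $nL$ with
\[
|V(x+h)-T_i(h)|\le Ct_i^{s_2}\qquad(\|h\|\le t_i/2).
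\]
We conclude by the argument of Campanato \cite{Ca}. The coefficients of $h^\gamma$ in $T_i$ and $T_{i+1}$ differ by at most $Ct_i^{s_2-|\gamma|}$. For $|\gamma|<s_2$, they therefore converge, with error $O(t_i^{s_2-|\gamma|})$. For $|\gamma|>s_2$, they are $O(t_i^{s_2-|\gamma|})$. The limits define a polynomial $T$ with $V(x+h)=T(h)+O(\|h\|^{s_2})$. Dropping its terms of degree greater than $s$ gives (a).

\emph{Step 4: proof of (b).} Given a small $h\neq0$, choose $i$ with $\delta/8<\|h\|\le\delta/4$. Write $y=y_\nu(x,z)$ as in Lemma \ref{normal}, with $z\in Q_a\subset Z_\nu$. Then $V_a(x)=V(x)$, so $a$ is active in $B^*$ by \eqref{approx}. Lemma \ref{envelope}(i) gives $V_a(x+h)\ge V(x+h)-C\delta^{s_1}$. A maximizer in $Q_a$ thus yields $y_h\in\cF(x+h)$ with
\[
\|y_h-y\|\le Cr=o(\|h\|^{s/k}),\qquad f(x+h,y_h)=V(x+h)+o(\|h\|^s).
\]
For $\|y'-y\|\le\|h\|^{s/k}$, the functions $f,g$ and $\hat f,\hat g$ differ at $(x+h,y')$ by $o(\|h\|^s)$. Hence a step of length $o(\|h\|^s)$ against the MFCQ direction turns a point of this ball that is feasible for one of the two constraint systems into a point feasible for the other. Applied to $y_h$, which then stays in the ball, this gives one inequality in (b). Applied to a maximizer of the polynomial program, it gives the other.
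\end{proof}

\begin{cor}\label{cor}
Let Assumption A hold.
\begin{itemize}
\item[\rm(i)] If $1\le s<k^2/(k+d(k-1))$, then (a) and (b) hold almost everywhere in $U$. This is the case whenever $s\ge1$ and $k\ge s(d+1)$.
\item[\rm(ii)] If $f,g$ are $C^\infty$, then $V$ has expansions of all orders outside a set of dimension at most $n-1$.
\end{itemize}
\end{cor}
\begin{proof}
The first condition in (i) is equivalent to $\alpha(s)<1$. The second implies it, since $\alpha(s)<s(d+1)/k$. For (ii), let $k\to\infty$ for each integer $s$ and take the union over $s$.
\end{proof}

Part (a) uses only the representation \eqref{nf}. It therefore also holds, with $d=m$, if MFCQ is weakened to Robinson stability at every solution. This is the error bound $\dist(y,\cF(x))\le C\max_l\max\{g_l(x,y),0\}$ for $(x,y)$ near the graph of $\cS$, which is used in \cite{GYZ}. Indeed, exact penalization then gives \eqref{nf} with $z=y$ and with the functions $f$ and $f-\kappa g_l$, for large $\kappa$.

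\section{The envelope formula and stationary values of minimax problems}\label{s4}

In this section we write $w=(x,\tau)\in\R^{n+1}$, and put $H_0(w,y)=f(x,y)-\tau$ and $H_l(w,y)=-g_l(x,y)$. For $y\in\cS(x)$, let $I$ consist of $0$ and the active indices. With gradients taken at $w=(x,V(x))$, define the subspace
\[
\mathcal E(x,y)=\Big\{\sum_{l\in I}\mu_l\nabla_wH_l:\ \mu\in\R^I,\ \sum_{l\in I}\mu_l\nabla_yH_l=0\Big\}.
\]
It contains $(\nabla_x\cL(x,y,\lambda),-1)$ for every $\lambda\in\Sigma(x,y)$.

\begin{lema}\label{charts}
Under Assumption A, there is a countable family $\mathcal G$ of $C^k$ maps on open subsets of $\R^{n+1}\times\R^d$ with the following property. For all $x\in U$ and $y\in\cS(x)$, there are $G\in\mathcal G$ and $z$ such that $G=0$ and $\nabla_zG=0$ at $((x,V(x)),z)$, and the $w$-gradients of the components of $G$ at this point span $\mathcal E(x,y)$.
\end{lema}
\begin{proof}
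Choose $I'\subseteq I$ such that the vectors $\nabla_yH_j$, $j\in I'$, form a basis of the span of $\nabla_yH_l$, $l\in I$. Then $|I'|\ge m-d$. Solve $H_{I'}=0$ locally for $|I'|$ coordinates of $y$, as $C^k$ functions of $w$ and the remaining coordinates $z$. Countably many such local solutions suffice for all points. Let $G$ be $H_I$ composed with this parametrization, with dummy variables added so that $z\in\R^d$.

At the given point, write $\nabla_yH_l=\sum_{j\in I'}c_{lj}\nabla_yH_j$. Then $G_l$ is also the composition of $H_l-\sum_jc_{lj}H_j$ with the parametrization. The $y$-gradient of this function vanishes at the point. Hence $\nabla_zG_l=0$ and $\nabla_wG_l=\nabla_w(H_l-\sum_jc_{lj}H_j)$. These vectors span $\mathcal E(x,y)$.
\end{proof}

\subsection{The envelope formula}

\begin{thm}\label{env}
Let Assumption A hold with $k\ge d$, and let $x:[0,1]\to U$ be absolutely continuous. Then for almost every $t$,
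\[
\frac{\rm d}{{\rm d}t}V(x(t))=\nabla_x\cL(x(t),y,\lambda)^\top\dot x(t)\qquad\text{for all }y\in\cS(x(t)),\ \lambda\in\Sigma(x(t),y).
\]
In particular, $D(x)=\{\nabla V(x)\}$ for almost every $x\in U$.
\end{thm}
\begin{proof}
The curve $w(t)=(x(t),V(x(t)))$ is absolutely continuous. Let $G$ be a scalar component of a map in $\mathcal G$. Consider the pairs $(t,z)$ at which $\dot w(t)$ exists and
\[
G(w(t),z)=0,\qquad\nabla_zG(w(t),z)=0,\qquad\nabla_wG(w(t),z)^\top\dot w(t)\neq0.
\]
By Lemma \ref{charts}, it suffices to show that their times $t$ form a null set. These pairs are covered by countably many subsets $A$ of the following kind. The points $(w(t),z)$ lie in a fixed compact box in the domain of $G$, and for some $j$,
\begin{equation}\label{transv}
\|w(t')-w(t)\|\le j|t'-t|,\qquad|t'-t|\le j\,|G(w(t'),z)-G(w(t'),z')|
\end{equation}
for all $(t,z),(t',z')\in A$. Here we used $G(w(t'),z')=0$.

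Split the range of $z$ into $O(r^{-d})$ cubes of side $r$, and fix one of them, $Q$. We claim that the times of the pairs in $A$ with $z\in Q$ are covered by boundedly many intervals of length $o(r^k)$, uniformly in $Q$. For $k=1$ this follows directly from \eqref{transv} and $\nabla_zG(w(t'),z')=0$.

Let $k\ge2$, and let $A'$ be a set of such pairs whose times have diameter at most $\Delta$. Fix one of these times $t_0$ and put $\chi=G(w(t_0),\cdot)$. Then $\|\nabla\chi(z)\|\le C\Delta$ for $(t,z)\in A'$. On $Q$, the Taylor polynomial of degree $k$ approximates $\chi$ within $o(r^k)$, and its gradient approximates $\nabla\chi$ within $o(r^{k-1})$. By (F2), $A'$ splits into boundedly many parts on each of which $\chi$ varies by at most $C\Delta r+o(r^k)$. For two pairs in one part, \eqref{transv} and the bound on $\nabla^2_{wz}G$ give
\[
|t'-t|\le j|\chi(z)-\chi(z')|+C\Delta r\le C\Delta r+o(r^k).
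\]
Starting from $\Delta=1$ and repeating this $k+1$ times proves the claim.

The times of $A$ thus have outer measure $o(r^{k-d})$, which tends to zero. The last assertion follows by applying the formula to coordinate lines and using Fubini's theorem.
\end{proof}

In the terminology of Bolte and Pauwels \cite{BP}, $\co D$ is a conservative field for $V$.

\subsection{A Morse--Sard theorem}

Like the proof in \cite{BDDR}, ours applies Morse's theorem to a manifold built from several solutions. The following lemma disposes of the cases in which this manifold would be too large.

\begin{lema}\label{ridge}
Let $A$ be the set of $x\in U$ for which there are a unit vector $e$ and $c>0$ with
\[
V(x+h)\ge V(x)+c\dist(h,\R e)-o(\|h\|).
\]
Then $V(A)$ is a null set.
\end{lema}
\begin{proof}
After a countable decomposition, we may assume that $A$ is bounded, that $c$ is fixed, and that each $e$ is within $1/4$ of a fixed unit vector $e_0$. We may also assume that the error term is at most $c\|h\|/8$ for $\|h\|\le\operatorname{diam}A$. Adding the inequalities at two points $x,x+h\in A$ gives $\dist(h,\R e)\le\|h\|/4$, and so $|e_0^\top h|\ge\|h\|/2$. Thus $A$ has finite one-dimensional Hausdorff measure $\mathcal H^1(A)$.

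Given $\epsilon>0$, let $A_i$ be the part of $A$ on which the error is at most $\epsilon\|h\|$ for $\|h\|\le1/i$. The restriction of $V$ to $A_i$ is locally $\epsilon$-Lipschitz. Hence $V(A_i)$ has outer measure at most $\epsilon\mathcal H^1(A)$. The sets $A_i$ increase to $A$, so the same bound holds for $V(A)$.
\end{proof}

\begin{thm}\label{sard}
Let Assumption A hold with $d\ge2$ and $k\ge nd$. Then
\[
\{V(x):x\in U,\ 0\in\co D(x)\}
\]
is a null set. In particular, the Clarke critical values of $V$ form a null set.
\end{thm}
\begin{proof}
Let $0\in\co D(x)$. Write $0$ as a convex combination, with positive weights, of affinely independent vectors $\xi_i=\nabla_x\cL(x,y_i,\lambda_i)$, $1\le i\le j$. The sum of the subspaces $\mathcal E(x,y_i)$ contains $(0,-1)$. Let $p\le n+1$ be its dimension. There are three cases.

\emph{Case 1: all $\mathcal E(x,y_i)$ are lines and $j\ge n$.} Every multiplier at $y_i$ then gives the same vector $\xi_i$. By \eqref{dini} and the Lipschitz continuity of $V$,
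\[
V(x+h)\ge V(x)+\max_i\xi_i^\top h-o(\|h\|).
\]
The convex hull of the $\xi_i$ contains a neighborhood of $0$ in a subspace of dimension $n-1$. Lemma \ref{ridge} applies.

\emph{Case 2: all $\mathcal E(x,y_i)$ are lines and $j\le n-1$.} Then $p=j$, and since $d\ge2$,
\[
n+1-p+jd\le n+1+(n-1)(d-1)\le nd.
\]

\emph{Case 3: some $\mathcal E(x,y_i)$ has dimension at least two.} List this subspace first, and keep each further one only if it enlarges the sum. Let $j$ now be the number kept. Then $p\ge j+1$, so $j\le n$ and
\[
n+1-p+jd\le n+j(d-1)\le nd.
\]

In Cases 2 and 3, take maps $G^i(w,z_i)$ for the solutions $y_i$ from Lemma \ref{charts}. Select $p$ of their components whose $w$-gradients form a basis of the sum. Let $\mathcal M$ be the set of $(w,z_1,\dots,z_j)$ at which these components vanish and have independent gradients. It is a $C^k$ manifold of dimension $n+1-p+jd\le k$.

At the point corresponding to $x$, all $z$-gradients vanish, and $(0,-1)$ lies in the span of the $w$-gradients. So this point is critical for the coordinate $\tau$ on $\mathcal M$, with critical value $V(x)$. By Morse \cite{Mo}, a $C^k$ function on a manifold of dimension at most $k$ has a null set of critical values. Only countably many manifolds $\mathcal M$ occur, and the theorem follows.
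\end{proof}

Constraints on $x$ cause no further loss.

\begin{cor}
Under the assumptions of Theorem \ref{sard}, let $X\subset\R^n$ be defined by finitely many $C^k$ inequalities satisfying MFCQ, with normal cone $\mathcal N_X$. Then the values of $V$ at the points $x\in X\cap U$ with $0\in\co D(x)+\mathcal N_X(x)$ form a null set.
\end{cor}
\begin{proof}
The normal vector is a combination of linearly independent active gradients. The corresponding equations define a $C^k$ manifold near $x$. In a chart of this manifold, the point satisfies \eqref{stat} for a program with at most $n$ parameters. Countably many charts suffice, and those of dimension zero contribute countably many values.
\end{proof}

\subsection{A gradient method using one solution}

\begin{thm}\label{alg}
Let Assumption A hold with $U=\R^n$, $d\ge2$ and $k\ge nd$. Let $t_i>0$, $t_i\to0$ and $\sum_it_i=\infty$. Consider the iteration
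\[
x_{i+1}=x_i-t_i\nabla_x\cL(x_i,y_i,\lambda_i),
\]
where $y_i\in\cS(x_i)$ and $\lambda_i\in\Sigma(x_i,y_i)$ are arbitrary. If $\{x_i\}$ is bounded, then $V(x_i)$ converges and every limit point satisfies \eqref{stat}.
\end{thm}
\begin{proof}
The map $\co D$ is locally bounded, with closed graph and nonempty convex values. By Theorem \ref{env}, every solution of $\dot x\in-\co D(x)$ satisfies $(V\circ x)'=-\|\dot x\|^2$ almost everywhere. So $V$ is a Lyapunov function for the stationary set. By Theorem \ref{sard}, its values on that set have empty interior.

We now use two results of Bena\"im, Hofbauer and Sorin \cite[Theorem 3.6 and Proposition 3.27]{BHS}. The limit set of the bounded sequence is internally chain transitive for the inclusion. Given a Lyapunov function as above, every such set lies in the stationary set, and the function is constant on it.
\end{proof}

\section{Optimality of the bounds}\label{s5}

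All our examples have $m=d+1$, $U=\R^n$ and the form
\begin{equation}\label{ex}
\max_{z\in\R^d,\ \tau\in\R}\ \tau\quad{\rm s.t.}\quad\tau\le\psi_+(x,z),\quad\tau\le\psi_-(x,z),\quad c(z)\le0.
\end{equation}
Here $c$ is a product of quadratics such that $\{c\le0\}$ is a finite union of disjoint balls, with $\nabla c\ne0$ on its boundary. If $\psi_\pm$ are $C^k$, then Assumption A holds with $d=m-1$.

We use a construction that goes back to Whitney \cite{Wh}. Fix an integer $b\ge2$. Split $[0,1]^d$ into $b^d$ equal cells, numbered $0,\dots,b^d-1$, and keep in each the concentric cube with one third of its side. Iterating gives cubes $Q_{a_1\dots a_j}$ of level $j$ and side $(3b)^{-j}$, and a limiting Cantor set $\mathcal C$.

Let $\varphi:\R^d\to[0,1]$ be smooth, equal to $1$ near $[0,1]^d$ and supported in $(-1,2)^d$. Let $\varphi_{a_1\dots a_j}$ be its copy rescaled to $Q_{a_1\dots a_j}$. The copies of level $j$ have disjoint supports, contained in the cubes of level $j-1$. For an integer $R>(3b)^k$, put
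\[
\Theta_j=\sum_{a_1,\dots,a_j}\varphi_{a_1\dots a_j},\qquad
P_t=\sum_{j=1}^tR^{-j}\sum_{a_1,\dots,a_j}a_j\varphi_{a_1\dots a_j}.
\]
The $j$th term of $P_t$ has $C^k$ norm $O(R^{-j}(3b)^{jk})$, so $P_t$ converges in $C^k$ to a function $P$. Near $Q_{a_1\dots a_t}$, the function $P_t$ equals the constant $\sum_{j\le t}a_jR^{-j}$. In particular, $\nabla P=0$ on $\mathcal C$.

\subsection{Expansions of higher order}

\begin{thm}\label{sharp1}
Let $n,d\ge1$, $k>d$ and $1<s<k$.
\begin{itemize}
\item[\rm(i)] If $\alpha(s)>1$, there is a $C^k$ program \eqref{ex} such that $V$ has no expansion of order $s$ on a set of positive measure. This applies to every integer $s\ge2$ with $k=s(d+1)-1$.
\item[\rm(ii)] If $\gamma<\alpha(s)\le1$, there is a $C^k$ program \eqref{ex} such that $V$ has no expansion of order $s$ on a set of dimension at least $n-1+\gamma$.
\end{itemize}
\end{thm}
\begin{proof}
For $k=s(d+1)-1$ we have $\alpha(s)-1=(s-1)/(k(k-1))>0$, which gives the last claim of (i). By adding dummy parameters, it suffices to treat $n=1$.

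\emph{The construction.} Put $R=2(3b)^k$, $M=R/b^d$ and $\mu=\log_RM$. Then $M$ is an integer, and $\mu\to1-d/k$ as $b\to\infty$. Fix $\omega\in(0,1]$ and an infinite set $\mathcal T$ of positive integers. For $t\in\mathcal T$, let $t'=\lfloor\omega t\rfloor$. Let $\sigma_t=R^{-p_t}$ be the largest power of $1/R$ not exceeding $t^{-2}M^{-t'/d}$, and put
\[
\delta_t=\sigma_tR^{-t},\qquad\kappa_t=1/(Rt^2).
\]
For each $t$ and each word $e\in\{0,\dots,M-1\}^{t'}$, reserve a cube $z_{t,e}+\sigma_t[-1,2]^d$. The cubes of stage $t$ fit without overlap in a cube of side $6t^{-2}$. So all stages fit without overlap inside one ball, which we take as $\{c\le0\}$.

On the cube indexed by $(t,e)$, with $\zeta=(z-z_{t,e})/\sigma_t$, define
\begin{align*}
u(x,z)&=\kappa_t\sigma_t^k\,\varphi(\zeta)\sin\Big(\pi\Big[\frac{x}{\sigma_t}-b^d\sum_{j\le t'}e_jR^{-j}-P_t(\zeta)\Big]\Big),\\
v(z)&=\kappa_t^2\sigma_t^kR^{-t}\,\Theta_{t+1}(\zeta).
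\end{align*}
Put $u=v=0$ elsewhere. Stage $t$ has $C^k$ norm $O(\kappa_t)$, so $u$ and $v$ are $C^k$. Take $\psi_\pm=v\pm u$. Then $V(x)=\max_z(v-|u|)\ge0$.

Let $\Pi_t\subseteq\delta_t\Z$ be the set of numbers $\sigma_t(i+\sum_{j\le t}c_jR^{-j})$, where $i\in\Z$ and the digits $c_j\in\{0,\dots,R-1\}$ satisfy $c_j<b^d$ for $j>t'$. The function $\Theta_{t+1}$ is supported in the cubes of level $t$ and attains the value $1$ in each of them. On these cubes, $\varphi=1$ and $P_t$ is constant. Hence
\[
V\ge\kappa_t^2\sigma_t^{k-1}\delta_t\quad\text{on }\Pi_t.
\]
Since $|\sin\pi\xi|\ge2\dist(\xi,\Z)$, we also have
\[
V=0\quad\text{on }F_0:=\{x\in[0,1]:\dist(x,\delta_t\Z)\ge\kappa_t\delta_t\text{ for all }t\in\mathcal T\}.
\]
The set $F_0$ has measure at least $1-2\sum_t\kappa_t>0$.

\emph{Points without an expansion.} Put
\[
\theta:=\lim_{t\to\infty}\frac{p_t}{p_t+t}=\frac{\omega\mu}{d+\omega\mu},
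\]
and suppose that $\theta<(s-1)/(k-1)$. Let $x$ be a nonisolated zero of $V$ with $\dist(x,\Pi_t)\le\delta_t$ for all $t\in\mathcal T$. An expansion of order $s$ at $x$ would have the zero polynomial, because zeros of $V$ accumulate at $x$. This is impossible, since $\kappa_t^2\sigma_t^{k-1}\delta_t/\delta_t^s\to\infty$.

To choose the parameters, consider the increasing function $\Gamma(\theta)=(d+1)\theta+(1-\theta)d/k$. It satisfies $\Gamma((s-1)/(k-1))=\alpha(s)$. As $b\to\infty$, the number $\theta$ tends to
\[
\theta_\omega=\frac{\omega(k-d)}{dk+\omega(k-d)},
\]
and $\Gamma(\theta_\omega)$ increases from $d/k$ to $1$ as $\omega$ increases from $0$ to $1$.

(i) Take $\omega=1$ and $b$ large. Then $\theta<(s-1)/(k-1)$ and $\Pi_t=\delta_t\Z$. So $V$ has no expansion at any nonisolated point of $F_0$.

(ii) Choose $\omega$ with $\gamma<\Gamma(\theta_\omega)<\alpha(s)$, and take $b$ large, so that again $\theta<(s-1)/(k-1)$. Let $F$ consist of the numbers in $[0,1]$ whose base-$R$ digits satisfy the following conditions for every $t\in\mathcal T$. The digits in places $p_t+t'+1,\dots,p_t+t$ are less than $b^d$, and the digit in place $p_t+t+1$ equals $1$. Take $\mathcal T$ so sparse that these blocks are disjoint and the ratios of consecutive elements tend to infinity.

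Then $F\subset F_0$ has no isolated points, and each of its points is within $\delta_t$ of $\Pi_t$. So $V$ has no expansion on $F$. By the mass distribution principle (see Bishop and Peres \cite[Chapter 1]{BiP}), $\dim F$ is the lower limit of the averages of $\log_R$ of the number of admissible digits over the first $j$ places. This lower limit is approached at the ends of the blocks, so
\[
\dim F=\lim_{t\to\infty}\frac{p_t+t'+(t-t')(1-\mu)}{p_t+t}=(d+1)\theta+(1-\mu)(1-\theta).
\]
As $b\to\infty$, this tends to $\Gamma(\theta_\omega)>\gamma$.
\end{proof}

\subsection{Stationary values and the envelope formula}

\begin{thm}\label{sharp2}
Let $1\le k<nd$. There is a $C^k$ program \eqref{ex} whose stationary values contain $[0,1]$. If $n\ge2$, every number in $[0,1]$ is a Clarke critical value of $V$. If $n=1$, then $V(x)=x$ and $0\in D(x)$ for all $x\in[0,1]$, so the envelope formula fails.
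\end{thm}
\begin{proof}
Take $R=b^{nd}$, with $b$ so large that $R>(3b)^k$. Put $K=P(\mathcal C)$ and $K_i=b^{(i-1)d}K$. Adding digits shows that $K_1+\dots+K_n=[0,1]$.

The function $\beta=\sum_{j\ge1}R^{-j}(1-\Theta_j)$ is $C^k$ and nonnegative, and it vanishes on $\mathcal C$. We claim that
\begin{equation}\label{pen}
\dist(P(z),K)\le R^2\beta(z)\qquad(z\in\R^d).
\end{equation}
This is clear on $\mathcal C$ and outside the unit cube. Otherwise, let $j\ge0$ be the last level whose cubes contain $z$. Then $\dist(P(z),K)\le R^{-j}$, while $\Theta_{j+2}(z)=0$ gives $\beta(z)\ge R^{-j-2}$.

Take $n$ disjoint balls, each containing a translate of the unit cube in its interior. Near the $i$th ball, in translated coordinates, put
\[
\psi_\pm(x,z)=\sum_{l=1}^nx_l\pm n\big(x_i-b^{(i-1)d}P(z)\big)-nR^3\beta(z),
\]
and extend these functions by smooth cutoffs. By \eqref{pen},
\[
V(x)=\sum_{l=1}^nx_l-n\min_i\dist(x_i,K_i).
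\]

Let $x\in K_1\times\dots\times K_n$. The values $V(x)$ at these points fill $[0,1]$. The $i$th ball contains a solution with $z\in\mathcal C$, at which both constraints $\tau\le\psi_\pm$ are active and $\nabla_z\psi_\pm=0$. The multiplier concentrated on $\tau\le\psi_-$ gives $\xi_i=(1,\dots,1)-ne_i\in D(x)$, where $e_i$ is the $i$th coordinate vector. Since $\sum_i\xi_i=0$, the point $x$ is stationary. For $n=1$ we have $K=[0,1]$, which gives the last assertion.

For $n\ge2$, each $K_i$ is nowhere dense. Given $i$, choose $x'$ arbitrarily close to $x$ as follows. First take $x'_l\notin K_l$ for $l\ne i$. Then take $x'_i$ just to the right of the left endpoint of a component of $\R\setminus K_i$, so close to it that $i$ alone attains the minimum. Near $x'$, the function $V$ is affine with gradient $\xi_i$. Hence $\xi_i\in\partial^cV(x)$ for all $i$, and $0\in\partial^cV(x)$.
\end{proof}

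\section{Concluding remarks}\label{s6}

For programs satisfying Assumption A with $d=m-1$, we have determined how smooth the data must be to compensate for degeneracy. The envelope formula needs exactly $m-1$ derivatives. Expansions of integer order $s\ge2$ almost everywhere need exactly $sm$ derivatives, and can then be computed from any one solution. For $m\ge3$, the Morse--Sard property needs exactly $n(m-1)$ derivatives.

If $\nabla_yf$ may vanish at solutions, each threshold lies between its values for $d=m-1$ and $d=m$, and we have not determined it. Our examples use coupled constraints, so they also leave open the optimal thresholds for a fixed feasible set.

\end{document}
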